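\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}

\title{On the Number of Neurons Needed to Train Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni, Shalev-Shwartz and Shamir showed that greedy training comes within $\epsilon$ of the best polynomial network with $k$ bounded neurons, for any convex $\beta$-smooth loss. Writing $N=\beta k^2/\epsilon$, their networks have $O(N)$ neurons for quadratic targets and $O(dN)$ neurons for cubic targets in $\reals^d$. We determine the optimal size for data in the unit ball. It is $\Theta(N^{1/3})$ for quadratic targets of total weight $k$, and $\Theta(N^{2/5})$ for every fixed degree $p\ge3$; the lower bounds hold at any constant depth. In polynomial time we obtain size $O(N^{1/3})$ for quadratics and $O(N^{1/2})$ for every fixed higher degree. Size $O(N^{2/5})$ is obtained at the price of a factor $\exp(O(N^{2/5}))$ in the runtime.
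\end{abstract}

\section{Introduction}

Neural networks are easier to train when the learner may choose a different architecture from the one it competes with. The cost of this freedom is the size of the network that is returned. Networks with the squared activation are one of the few models in which this cost can be studied without distributional assumptions, following Livni, Shalev-Shwartz and Shamir \cite{LSS}.

In a \emph{polynomial network}, each hidden neuron squares an affine function of the input and of neurons in earlier layers, and the output is an affine function of the input and the hidden neurons. The size is the number of hidden neurons, and a network of depth $t$ has $t-1$ hidden layers. Since $4ab=(a+b)^2-(a-b)^2$, a multiplication costs two neurons.\footnote{Connections that skip layers can be removed at the cost of a factor $O(t)$ in size, because two neurons carry a partial sum across a layer.}

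We are given examples $(x_i,y_i)_{i=1}^m$, with $x_i$ in the Euclidean unit ball of $\reals^d$,\footnote{The bounds of \cite{LSS} presuppose a normalization of the data, although none is written there. Their argument also works if each function in $\V$ merely has mean square at most $1$ on the sample. Our upper bounds use the unit ball.} and a loss $\ell\ge0$ that is convex and $\beta$-smooth in its first argument. The objective is
\[
R(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).
\]
Fix a degree $p\ge2$. Let $\V$ be the set of functions $x\mapsto\prod_{j=1}^q(w_j^\top x)$, with $2\le q\le p$ and unit vectors $w_j$. With $a$ ranging over all affine functions and $g_j$ over $\V$, put
\[
\PP_{p,k}=\Big\{a+\sum_{j=1}^k\alpha_jg_j:\ |\alpha_j|\le1\Big\}
\ \subseteq\
\CC_{p,k}=\Big\{a+\sum_j\alpha_jg_j:\ \sum_j|\alpha_j|\le k\Big\}.
\]
For $p=2,3$ these contain the classes studied in \cite{LSS}. Let $\opt=\inf_{f\in\CC_{p,k}}R(f)$, and call a network $f$ \emph{$\epsilon$-optimal} if $R(f)\le\opt+\epsilon$. Its weights are unrestricted, as in \cite{LSS}. Throughout,
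\[
N=\beta k^2/\epsilon\ge1 .
\]
We ask two questions:
\begin{enumerate}
\item \emph{Expressiveness:} how small can an $\epsilon$-optimal network be?
\item \emph{Training time:} how small a network can be found efficiently?
\end{enumerate}

The main algorithmic results of \cite{LSS} (Theorems 6 and 7 there) use the greedy method GECO \cite{SGS} to compete with their classes at size $O(N)$ for $p=2$ and $O(dN)$ for $p=3$. The factor $d$ is lost in an approximate tensor maximization. Later analyses of conditional gradient training \cite{Bach,Blondel} have the same linear dependence on $1/\epsilon$, and Blondel et al.\ \cite{Blondel} ask for guarantees for deep polynomial networks. Results on the optimization landscape, such as \cite{DuLee}, need a size that grows with $m$ or $d$.

The factor $d$ can be removed with known tools. Random features for polynomial kernels \cite{KK,PP,Ahle} have variance $O(1/r)$ with $r$ features, and by \lemref{lem:unbiased} below this gives size $O(N)$ for fixed $p$. We therefore regard $O(N)$ as the bound to beat. Squared error $O(1/r)$ with $r$ terms is also the rate of Maurey's sampling argument \cite{Pisier} and of greedy tensor approximation \cite{FKKV,ERV}. Faster rates are known for smoothly parametrized dictionaries \cite{Makovoz,SX}, but these bounds depend on the dimension. We show that the exponent of $N$ can be reduced with no dependence on the dimension, and we find its optimal value.

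\begin{theorem}\label{thm:main}
Let $\theta_2=1/3$, let $\theta_p=2/5$ for all $p\ge3$, and let $t_p=\lceil\log_2p\rceil+1$.
\begin{enumerate}
\item There is always an $\epsilon$-optimal network of depth $t_p$ and size $p^{O(1)}N^{\theta_p}$.
\item At any fixed depth, size $\Omega(\min\{k,N^{\theta_p}\})$ is necessary to come within $\epsilon$ of $\PP_{p,k}$, and size $\Omega(N^{\theta_p})$ to come within $\epsilon$ of $\CC_{p,k}$. This holds for the squared loss and noiseless labels.
\item A network as in part 1 can be found in polynomial time if $p=2$, and in $\exp(p^{O(1)}N^{2/5})$ times polynomial time if $p\ge3$.
\item For each fixed $p\ge3$, an $\epsilon$-optimal network of depth $t_p$ and size $p^{O(1)}N^{1/2}$ can be found in polynomial time.
\end{enumerate}
\end{theorem}

Our algorithms succeed with probability $1-\delta$, and ``polynomial'' refers to $d,m,N,R(0)/\epsilon$ and $\log(1/\delta)$. We work in real arithmetic. As is usual for GECO, we count convex minimization, singular value decomposition (SVD) and Gaussian sampling as polynomial time operations. For $p\ge3$ we do not know whether the exponent $2/5$ can be reached in polynomial time.

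Our contributions, and the parts of \thmref{thm:main} they prove, are the following.
\begin{itemize}[leftmargin=*]
\item We prove lower bounds for networks with arbitrary weights, by showing that their second and third derivatives have low rank at every point (\thmref{thm:lower}; part 2).
\item We show that a polynomial of fixed degree and bounded Frobenius norm is the expectation of a random network of size $O(r)$ whose variance is $O(r^{-3/2})$ on the whole unit ball (\thmref{thm:compress}; part 1). This is our main tool.
\item We show that sums of products of linear forms, the architecture of \cite{LSS}, have optimal exponent $(p-1)/(2p-1)$. They are thus suboptimal exactly when $p\ge4$ (\thmref{thm:product}).
\item We round a convex relaxation to a network of size $O(N^{1/2})$ (\thmref{thm:poly}; part 4).
\item We modify GECO so that it leaves a remainder to be compressed (Thms.~\ref{thm:two}--\ref{thm:deep}; part 3). At depth 3, a factor $2^{O(s)}$ in the runtime buys size $O(N^{1/2}s^{-1/4})$, all the way down to the optimum.
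\end{itemize}

\section{Unbiased Networks Are Nearly as Good as Exact Ones}

We start from a standard observation about smooth losses: an error of mean zero is paid for only through its variance.

For tensors and linear maps, $\|\cdot\|$ is the Frobenius norm. The operator and nuclear norms of matrices are $\|\cdot\|_\op$ and $\|\cdot\|_*$. Let $\HH=\bigoplus_{q=2}^p(\reals^d)^{\otimes q}$. An element $T=(T_2,\dots,T_p)$ defines the polynomial $f_T(x)=\ip{T,\phi(x)}$, where $\phi(x)=(x^{\otimes2},\dots,x^{\otimes p})$. We identify $\V$ with the set of unit rank-one tensors in the summands of $\HH$. The \emph{flattening} of a tensor along a set $A$ of modes is the matrix whose rows are indexed by the modes in $A$ and whose columns are indexed by the others.

Let $\bar R(T)=\inf_aR(a+f_T)$, over affine $a$. This is a finite convex function, so $\opt=\bar R(T^*)$ for some $T^*$ in the compact set $\mathrm{conv}(k\V)$. We fix such a $T^*$, and note that $\|T^*\|\le k$. A random function $\hat f$ \emph{estimates $\Delta\in\HH$ with variance $v$} if $\E\hat f(x)=f_\Delta(x)$ and $\Var\,\hat f(x)\le v$ whenever $\|x\|\le1$.

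\begin{lemma}\label{lem:unbiased}
Let $T=S+\Delta$, let $\hat f$ estimate $\Delta$ with variance $v$, and suppose that
\begin{equation}\label{eq:goal}
\bar R(T)+\beta v/2\le\opt+\epsilon/4 .
\end{equation}
Choose an affine $a$ with $R(a+f_T)\le\bar R(T)+\epsilon/4$. With probability at least $1-\delta$, the best of $\lceil2(1+R(0)/\epsilon)\ln(1/\delta)\rceil$ independent draws of $a+f_S+\hat f$ is $\epsilon$-optimal.
\end{lemma}
\begin{proof}
Take expectations in $\ell(z+\xi,y)\le\ell(z,y)+\ell'(z,y)\xi+\beta\xi^2/2$, with $\xi=\hat f(x_i)-f_\Delta(x_i)$. This gives $\E R(a+f_S+\hat f)\le\opt+\epsilon/2$. By Markov's inequality, one draw succeeds with probability at least $(\epsilon/2)/(\opt+\epsilon)$, and $\opt\le R(0)$.
\end{proof}

Each of our upper bounds finds a good $T$, computes a part $S$ of it exactly, and estimates the remainder $\Delta$ by a random network.

\section{The Limits of Small Networks}

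Before constructing networks, we show what cannot be done.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p\in\{2,3\}$, and let $t\ge2$, $n\ge1$ and $k\ge1000n$ be integers. There are $f^*\in\PP_{p,k}$ and points $x_1,\dots,x_m$ in the unit ball, with $d$ and $m$ polynomial in $n$ for fixed $t$, such that every network $g$ of depth at most $t$ and size at most $n$ satisfies
\[
\frac1m\sum_{i=1}^m(g(x_i)-f^*(x_i))^2\ge c\,64^{-t}\,k^2\,n^{-1/\theta_p}.
\]
\end{theorem}

The proof is in the appendix, and its targets lie in the original classes of \cite{LSS}. To deduce part 2 of \thmref{thm:main}, take $y_i=f^*(x_i)$ and $\ell(z,y)=\frac\beta2(z-y)^2$, and let $n$ be a small multiple of $\min\{k,N^{\theta_p}\}$. For $\CC_{p,k}$ the condition $k\ge1000n$ can be dropped, by rescaling $f^*$ and $g$. Degrees $p>3$ follow because the classes grow with $p$.

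Counting weights would not suffice for the cubic bound. The target is specified by about $n^{3/2}$ signs, while a network with two hidden layers can have order $n^2$ weights. We count the parameters of its third derivative instead.

\section{Small Polynomial Networks}

A \emph{product network of width $r$} is an affine function plus a linear combination of at most $r$ members of $\V$. It can be implemented with depth $t_p$ and size $2(p-1)r$. These are the networks that GECO returns.

\subsection{Expressiveness}

The next theorem improves the variance $O(1/r)$ of random features, by adapting the features to the polynomial. The construction does not look at the data.

\begin{theorem}\label{thm:compress}
Every $\Delta\in\HH$ is estimated
\begin{enumerate}
\item for $p=2$ and any integer $r\ge1$, by a product network of width $2r$, with variance $3\|\Delta\|^2/r^2$;
\item for $p=3$ and any integer $D\ge1$, by a product network of width $7D^2$, with variance $39\|\Delta\|^2/D^3$;
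\item for any $p$ and any integer $D\ge15p$, by a network of depth $t_p$ and size at most $5p^2D^2$, with variance $110p\|\Delta\|^2/D^3$.
\end{enumerate}
If $\Delta$ is given as a sum of $M$ rank-one tensors, the network can be sampled in time polynomial in its size and in $M,d,p$.
\end{theorem}

The proof, given in the appendix, builds on two known ideas. The first is to treat large singular values exactly and to sketch the rest, as in the Hutch++ trace estimator \cite{Hutch}. The second is to sketch a tensor product two factors at a time along a tree \cite{Ahle}. Our main step is a way to merge two factors that gives each large singular direction its own budget of multiplications, and that almost preserves the product of the norms of the tensor and its features. The latter property lets us repeat the step without changing the exponent.

Part 1 of \thmref{thm:main} now follows from Maurey's argument \cite{Pisier}. Write $T^*$ as the mean of a distribution on $k\V$. The average $S$ of $r$ independent draws has $\E\|T^*-S\|^2\le k^2/r$, so some such $S$ leaves a remainder with $\|\Delta\|^2\le k^2/r$. For $p=2$ we get $v=3k^2/r^3$, and \eqref{eq:goal} holds when $r^3\ge6N$. For $p\ge3$ we take $r=D^2$ and get $v=110pk^2/D^5$, and \eqref{eq:goal} holds when $D\ge\max\{15p,(220pN)^{1/5}\}$.

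For $p\ge4$, the networks just built multiply sums of earlier products. This cannot be avoided.

\begin{theorem}\label{thm:product}
Fix $p\ge3$. There is always an $\epsilon$-optimal product network of width $O(N^{(p-1)/(2p-1)})$. In the worst case, width $\Omega(\min\{k,N^{(p-1)/(2p-1)}\})$ is necessary to come within $\epsilon$ of $\PP_{p,k}$. The constants depend only on $p$.
\end{theorem}

\subsection{Training Time}

Maurey's argument needs a decomposition of $T^*$, which we do not have. We replace it by a relaxation through nuclear norms of flattenings, of the kind used in tensor completion \cite{GRY}. For each $q$, fix a binary tree of height $\lceil\log_2q\rceil$ with leaves $1,\dots,q$, and identify each node with its set of leaves. Let $\|T_q\|_\sharp$ be the largest nuclear norm of a flattening of $T_q$ along a non-root node, and let $\|T\|_\sharp=\sum_q\|T_q\|_\sharp$. Members of $\V$ have $\sharp$-norm $1$, so the convex program
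\begin{equation}\label{eq:relax}
\min\{\bar R(T):\ \|T\|_\sharp\le k\}
\end{equation}
has value at most $\opt$. It has $d^{O(p)}$ variables.

\begin{theorem}\label{thm:poly}
For fixed $p$, a solution of \eqref{eq:relax} can be rounded in polynomial time to an $\epsilon$-optimal network of depth $t_p$ and size $O(p^4+p^{7/2}N^{1/2})$.
\end{theorem}

The idea is that a hierarchical SVD \cite{Grasedyck}, truncated at rank $D$, costs $O(D^2)$ multiplications and leaves $\|\Delta\|^2=O(k^2/D)$. \thmref{thm:compress} then gives variance $O(k^2/D^4)$. The details are in the appendix, where we also show that no rounding can come within $\epsilon$ of the value of \eqref{eq:relax} with a smaller exponent.

\subsection{Greedy Learning of 2-layer, 3-layer and Deeper Networks}

We now give a greedy algorithm, which can go below the exponent $1/2$. It differs from GECO in one respect. Besides the neurons selected so far, the predictor may use an arbitrary remainder $\Delta$, at a price $\lambda\|\Delta\|^2$. We set $\lambda$ so that this price covers the term $\beta v/2$ in \eqref{eq:goal}. The algorithm is given in Figure~\ref{fig:greedy}.

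\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} the sample, $k$, $\lambda$, $r$. Set $L_0=\{0\}\subset\HH$.\\[2pt]
\textbf{For} $j=0,\dots,r$:\\
\hspace*{1.5em}Let $T^j$ minimize $\bar R(T)+\lambda\,\mathrm{dist}(T,L_j)^2$ over $\|T\|\le k$, with value $\Phi_j$.\\
\hspace*{1.5em}Let $S^j$ be the orthogonal projection of $T^j$ onto $L_j$, and $\Delta^j=T^j-S^j$.\\
\hspace*{1.5em}If $j<r$, select $V^j\in\V$ with large $\ip{\Delta^j,V^j}$ and set $L_{j+1}=L_j+\reals V^j$.\\[2pt]
\textbf{Return} the network given by \thmref{thm:compress} and \lemref{lem:unbiased} for $T^r=S^r+\Delta^r$.
\end{minipage}}
\caption{Greedy training with a priced remainder.}\label{fig:greedy}
\end{figure}

The minimization can be restricted to the span of $L_j$ and $\phi(x_1),\dots,\phi(x_m)$, since projecting onto this span preserves the predictions and increases neither $\|T\|$ nor the penalty. So it is a convex problem in at most $m+r$ variables besides the affine part, and $\Delta^j$ is a sum of at most $pm+r$ rank-one tensors.

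For $p=2$, we select $V^j$ from a leading pair of singular vectors of $\Delta^j$.

\begin{theorem}\label{thm:two}
Let $p=2$, $r=\lceil(24N)^{1/3}\rceil$ and $\lambda=3\beta/(2r^2)$. The algorithm runs in polynomial time and returns an $\epsilon$-optimal network of depth $2$ and size at most $6r$.
\end{theorem}

For higher degrees we need nets on spheres. Given an integer $b\ge1$ and an orthonormal basis of an $n$-dimensional space, let
\[
\ZZ_b=\{z/\|z\|:\ z\in\mathbb Z^n,\ 0<\|z\|_1\le2bn\}.
\]
This set has at most $2^n\binom{(2b+1)n}{n}=O(b)^n$ points. Every unit vector $u$ is within distance $1/b$ of it, as is seen by rounding $b\sqrt n\,u$ to a nearest integer point.

For $p=3$, the selection from $\Delta=(\Delta_2,\Delta_3)$ has an integer parameter $s\ge1$. Order the left singular vectors of the first-mode flattening of $\Delta_3$ by decreasing singular value, and cut them into consecutive blocks of size $s$ (the last may be smaller). For each block and each $u$ in the net $\ZZ_2$ of its span, form the candidate $u\otimes v\otimes w$, where $(v,w)$ is a leading singular pair of the matrix $\Delta_3(u,\cdot,\cdot)$. A leading singular pair of $\Delta_2$ gives one more candidate. Select the best candidate.

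\begin{theorem}\label{thm:three}
Let $p=3$ and $1\le s\le N^{2/5}$. For a suitable perfect square $r=O(N^{1/2}s^{-1/4})$ and $\lambda=20\beta r^{-3/2}$, the algorithm runs in $2^{O(s)}$ times polynomial time and returns an $\epsilon$-optimal product network of width $8r$, and hence a network of depth $3$ and size $O(r)$.
\end{theorem}

Fixing one factor and solving for the other two is also the strategy of \cite{LSS}. No factor $d$ appears here because, as long as $\Phi_j>\opt$, the norm of $\Delta^j$ is controlled by its best correlation with $\V$. A good first factor can therefore be found among the first few blocks.

For general $p$, we take in every mode of every $\Delta_q$ the span of the $16p^2r$ leading left singular vectors (all of $\reals^d$, if $d$ is smaller). We select the best rank-one tensor whose factors lie in the nets $\ZZ_{2p}$ of these spans.

\begin{theorem}\label{thm:deep}
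Let $p\ge3$. For a suitable $D=O(p+(pN)^{1/5})$, $r=D^2$ and $\lambda=55p\beta/D^3$, the algorithm runs in $\exp(p^{O(1)}N^{2/5})$ times polynomial time and returns an $\epsilon$-optimal network of depth $t_p$ and size $O(p^2D^2)$.
\end{theorem}

The three theorems are proved together in the appendix.

\appendix
\section{Proofs}

\subsection{Proof of \thmref{thm:lower}}

We use three lemmas. The first says that derivatives of small networks have low rank, the second provides a tensor far from low rank, and the third turns a gap between derivatives into a gap between values. The rank of a tensor is the least number of rank-one tensors that sum to it. The first lemma follows Strassen's method of tracking homogeneous parts through a circuit \cite{Strassen}.

\begin{lemma}\label{lem:deriv}
If $g$ is a network of size $n$, then at every point $\nabla^2g$ has rank at most $n$ and $\nabla^3g$ has rank at most $3n$.
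\end{lemma}
\begin{proof}
By shifting the input, assume that the point is $0$. Write the quantity squared by neuron $j$ as $c_j+L_j+Q_j+C_j+\cdots$, in homogeneous parts of degrees $0,1,2,3,\dots$. The neuron's output has quadratic part $2c_jQ_j+L_j^2$ and cubic part $2c_jC_j+2L_jQ_j$. Here $Q_j$ and $C_j$ are linear combinations of the corresponding parts of earlier outputs. By induction, all quadratic parts lie in the span of $L_1^2,\dots,L_n^2$, and all cubic parts have the form $\sum_{i\le n}M_iL_i^2$ with linear forms $M_i$. The same is then true for $g$. Finally, $\nabla^2L_i^2$ has rank at most $1$ and $\nabla^3(M_iL_i^2)$ has rank at most $3$.
\end{proof}

The second lemma is a standard count of sign patterns; see \cite{Malykhin} for closely related bounds. We use Warren's theorem \cite{Warren}: if $M\ge v$, then $M$ real polynomials of degree at most $p$ in $v$ variables take at most $(4epM/v)^v$ sign patterns in $\{\pm1\}^M$.

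\begin{lemma}\label{lem:sign}
For each $p\ge3$ there is $c_p>0$, with $c_3=1/300$, such that the following holds for integers $1\le\rho\le c_pD^{p-1}$. Some $\Sigma\in(\reals^D)^{\otimes p}$ with entries $\pm1$ satisfies $\|\Sigma-A\|^2\ge D^p/4$ for every $A$ of rank at most $\rho$.
\end{lemma}
\begin{proof}
The $M=D^p$ entries of $A$ are nonzero polynomials of degree $p$ in $v=pD\rho$ parameters. By continuity, it suffices to consider $A$ with no zero entry. Put $\eta=v/M\le pc_p$, and choose $c_p$ so small that $\eta\le1$ and $\eta\ln(4ep/\eta)<1/8$. For $p=3$, $\eta\le1/100$ suffices. There are then fewer than $e^{M/8}$ sign patterns. By Hoeffding's inequality, a uniformly random $\Sigma$ differs from a given pattern in fewer than $M/4$ entries with probability at most $e^{-M/8}$. So some $\Sigma$ differs from every pattern in at least $M/4$ entries, and each such entry contributes at least $1$ to $\|\Sigma-A\|^2$.
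\end{proof}

\begin{lemma}\label{lem:sample}
For all $d,K\ge1$ there are $m\le2\binom{d+2K}{2K}$ points in the unit ball of $\reals^d$, with repetitions allowed, such that for every polynomial $h$ of degree at most $K$ and every $q\ge1$,
\[
\frac1m\sum_ih(x_i)^2\ge\frac12\,(4K^2d)^{-q}\inf_{x\in\reals^d}\|\nabla^qh(x)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $z\sim\mathcal N(0,I_d)$. If a polynomial $H$ of degree at most $K$ has orthonormal Hermite coefficients $c_\mu$, then $\E\|\nabla H(z)\|^2=\sum_\mu|\mu|c_\mu^2\le K\,\E H(z)^2$. Iterating gives $\E\|\nabla^qH(z)\|^2\le K^q\,\E H(z)^2$. For $H(z)=h(z/\sqrt{4Kd})$ we obtain
\[
\E H(z)^2\ge(4K^2d)^{-q}\inf_x\|\nabla^qh(x)\|^2 .
\]
The Gauss--Hermite rule with $K+1$ nodes has positive weights and reproduces the standard Gaussian moments up to degree $2K+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt K$, so they lie in $[-2\sqrt K,2\sqrt K]$. The product rule is therefore a distribution $\nu$ on the ball of radius $\sqrt{4Kd}$ with Gaussian moments up to degree $2K$. By Carath\'eodory's theorem, we may reduce its support to at most $M=\binom{d+2K}{2K}$ points and keep these moments. Take $\lceil M\nu(z)\rceil$ copies of $z/\sqrt{4Kd}$ for each $z$ in the support. There are at most $2M$ points in all, and each $z$ has frequency at least $\nu(z)/2$.
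\end{proof}

\subsubsection{Back to the proof of \thmref{thm:lower}}

Put $K=2^t$, which bounds the degree of $g-f^*$, and use the sample of \lemref{lem:sample}.

For $p=2$, let $d=2n$ and $f^*(x)=\alpha\|x\|^2$, with $\alpha=\lfloor k/d\rfloor\ge k/(4n)$. This is a sum of at most $k$ squared coordinates. Its Hessian $2\alpha I$ has squared distance at least $4\alpha^2n$ from all matrices of rank at most $n$. By Lemmas \ref{lem:deriv} and \ref{lem:sample}, the mean squared error is at least
\[
\tfrac12(8K^2n)^{-2}\cdot4\alpha^2n\ge k^2/(512K^4n^3).
\]

We describe the second construction for every $p\ge3$, as it will be used again. Take $\Sigma$ from \lemref{lem:sign}, let $d=pD$, split $x$ into $p$ blocks $x^{(j)}\in\reals^D$, and set
\[
F(x)=\ip{\Sigma,x^{(1)}\otimes\dots\otimes x^{(p)}} .
\]
One block of the tensor $\nabla^pF$ equals $\Sigma$, and passing to a block does not increase rank. So if $g$ has degree at most $K$, where $K\ge p$, and $\nabla^pg$ has rank at most $\rho$ everywhere, then for all $\alpha>0$,
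\begin{equation}\label{eq:lower}
\frac1m\sum_i(g(x_i)-\alpha F(x_i))^2\ge\frac12(4K^2pD)^{-p}\,\frac{\alpha^2D^p}4=\frac{\alpha^2}{8(4pK^2)^p}.
\end{equation}
Fixing the first $p-1$ indices of $\Sigma$ shows that $F/\sqrt D$ is a sum of $D^{p-1}$ members of $\V$. Hence, if $k\ge D^{p-1}$, then $\alpha F\in\PP_{p,k}$ for
\begin{equation}\label{eq:alpha}
\alpha=\lfloor k/D^{p-1}\rfloor/\sqrt D\ \ge\ \tfrac12\,k\,D^{-(2p-1)/2}.
\end{equation}
For $p=3$ take $\rho=3n$ and $D=\lceil30\sqrt n\rceil$, so that $300\rho\le D^2\le961n\le k$. By \lemref{lem:deriv}, \eqref{eq:lower} applies to $g$, and it gives an error of $\Omega(K^{-6}k^2D^{-5})=\Omega(64^{-t}k^2n^{-5/2})$. \qed

\subsection{Proof of \thmref{thm:compress}}

We first recall the moments of product sketches (cf.\ \cite{KK,Ahle}), then treat matrices, and then prove the merging step. A \emph{$j$-fold sketch with $n$ rows} is a matrix $G$ whose rows are independent copies of $\xi/\sqrt n$, where $\xi=g_1\otimes\dots\otimes g_j$ and the $g_i$ are independent standard Gaussian vectors.

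\begin{lemma}\label{lem:sketch}
For such a sketch and all $a,b$, we have $\E\ip{Ga,Gb}=\ip{a,b}$ and
\[
\Var\ip{Ga,Gb}\le\frac{3^j}n\|a\|^2\|b\|^2,\qquad
\E\big[\|Ga\|^2\|Gb\|^2\big]\le\Big(1+\frac{3^j}n\Big)\|a\|^2\|b\|^2 .
\]
\end{lemma}
\begin{proof}
We have $\E\xi\xi^\top=I$. We claim that $\E\ip{\xi,a}^4\le3^j\|a\|^4$. Given $\xi'=g_1\otimes\dots\otimes g_{j-1}$, the variable $\ip{\xi,a}$ is a centered Gaussian with variance $\sum_l\ip{\xi',a_l}^2$, where the $a_l$ are the slices of $a$. By induction and the triangle inequality, this variance has $L_2$ norm at most $3^{(j-1)/2}\|a\|^2$, which proves the claim. By Cauchy--Schwarz, $\E[\ip{\xi,a}^2\ip{\xi,b}^2]\le3^j\|a\|^2\|b\|^2$. Now expand the sums over the independent rows.
\end{proof}

\begin{lemma}\label{lem:matrix}
For every matrix $W$ and integer $n\ge1$, there is a random matrix $\hat W$ of rank at most $2n$ with $\E\hat W=W$ and $\Var(x^\top\hat Wy)\le3\|W\|^2\|x\|^2\|y\|^2/n^2$ for all $x,y$.
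\end{lemma}
\begin{proof}
Let $W'$ be the SVD of $W$ truncated at rank $n$, so that $\|W-W'\|_\op^2\le\|W\|^2/n$. Put $\hat W=W'+G^\top G(W-W')$, where $G$ is a $1$-fold sketch with $n$ rows. Apply \lemref{lem:sketch} to $x$ and $(W-W')y$.
\end{proof}

\begin{lemma}[Merging two factors]\label{lem:merge}
Let $H_1,H_2,H_3$ be Euclidean spaces, let $T:H_1\otimes H_2\to H_3$ be linear, and let $D\ge1$ be an integer. There are $n\le2D^2$ and a random pair, consisting of a bilinear map $B:H_1\times H_2\to\reals^n$ and a linear map $T':\reals^n\to H_3$, with the following properties. All coordinates of $B(x,y)$ are linear combinations of one list of at most $5D^2$ products $(u^\top x)(v^\top y)$. Moreover, for all $x,y,z$:
\begin{enumerate}[label=(\roman*)]
\item $\E\,T'B(x,y)=T(x\otimes y)$;
\item $\Var\ip{z,T'B(x,y)}\le39D^{-3}\,\|T\|^2\|x\|^2\|y\|^2\|z\|^2$;
\item $\E\big[\|T'\|^2\|B(x,y)\|^2\big]\le e^{15/D}\,\|T\|^2\|x\|^2\|y\|^2$.
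\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\|T\|=1$ and that $x,y,z$ are unit vectors.

\emph{Construction.} Write the SVD as $T(\cdot)=\sum_l\sigma_l\ip{W_l,\cdot}z_l$, with orthonormal matrices $W_l\in H_1\otimes H_2$ and orthonormal vectors $z_l\in H_3$. Let $\sigma_1,\dots,\sigma_w$ be the singular values larger than $D^{-1/2}$, so that $w\le D$. Let $T_0$ be the sum of the other terms. Then $\|T_0\|_\op^2\le1/D$, and $T_0W_l=0$ for $l\le w$. From now on, $l$ ranges over $1,\dots,w$.

Put $n_l=\lceil D^{3/2}\sigma_l\rceil\ge D$. Since $\sum_l\sigma_l\le\sqrt w$, we have $\sum_ln_l\le D^2+D\le2D^2$. Draw $\hat W_l$ independently from \lemref{lem:matrix}, applied to $W_l$ and $n_l$. Independently, draw a $2$-fold sketch $G$ with $D^2$ rows. Define
\[
\hat a_l=x^\top\hat W_ly,\qquad \zeta=x\otimes y-\sum_l\hat a_lW_l,
\]
\[
B(x,y)=(\hat a,\,G\zeta),\qquad T'(b,b')=\sum_l\sigma_lb_lz_l+T_0G^\top b' .
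\]
The vector $\hat a$ uses at most $2\sum_ln_l\le4D^2$ products. The vector $G\zeta=G(x\otimes y)-\sum_l\hat a_lGW_l$ uses $D^2$ more.

\emph{Moments of $\hat a$ and $\zeta$.} Let $a_l=x^\top W_ly=\E\hat a_l$ and $v_l=\Var\,\hat a_l\le3/n_l^2$. Then $\sigma_l^2v_l\le3/D^3$ and $\sum_lv_l\le3/D$. By orthonormality, $\|\zeta\|^2=1-\|a\|^2+\|\hat a-a\|^2$. Hence
\begin{equation}\label{eq:energy}
\E\|\zeta\|^2\le4,\qquad \E\big[\|\hat a\|^2+\|\zeta\|^2\big]=1+2\sum_lv_l\le1+6/D .
\end{equation}

\emph{Proof of (i) and (ii).} Since $T_0\zeta=T_0(x\otimes y)$, averaging over $G$ alone gives
\[
\E_G\,T'B(x,y)=\sum_l\sigma_l\hat a_lz_l+T_0(x\otimes y),
\]
and (i) follows. The part of $\ip{z,T'B(x,y)}$ that depends on $G$ is $\ip{GT_0^\top z,G\zeta}$. By the law of total variance and \lemref{lem:sketch},
\[
\Var\ip{z,T'B(x,y)}\le\sum_l\sigma_l^2v_l\ip{z,z_l}^2+\frac9{D^2}\|T_0^\top z\|^2\,\E\|\zeta\|^2\le\frac3{D^3}+\frac{36}{D^3}.
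\]

\emph{Proof of (iii).} We have
\[
\|T'\|^2\|B(x,y)\|^2=\Big(\sum_l\sigma_l^2+\|GT_0^\top\|^2\Big)\big(\|\hat a\|^2+\|G\zeta\|^2\big).
\]
Expand the product and apply \lemref{lem:sketch} to $\zeta$ and to each column of $T_0^\top$. As $\sum_l\sigma_l^2+\|T_0\|^2=1$, the expectation over $G$ is at most $(1+9/D^2)(\|\hat a\|^2+\|\zeta\|^2)$. By \eqref{eq:energy}, the full expectation is at most $(1+9/D^2)(1+6/D)\le e^{15/D}$.
\end{proof}

\subsubsection{Back to the proof of \thmref{thm:compress}}

Part 1 is \lemref{lem:matrix} with $y=x$. In the other parts we treat the components $\Delta_q$ independently, so their variances add.

For part 2, apply \lemref{lem:merge} to $\Delta_3$. The function $\ip{x,T'B(x,x)}$ is a sum of at most $5D^2$ products of three linear forms, and has variance at most $39\|\Delta_3\|^2/D^3$. Apply \lemref{lem:matrix} to $\Delta_2$ with $n=D^2$. This adds $2D^2$ products and variance at most $3\|\Delta_2\|^2/D^4$.

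For part 3, fix $q$. We maintain vector-valued features $h_1(x),\dots,h_j(x)$ and a tensor $T$ of order $j$, which does not depend on $x$. Initially $j=q$, $h_i(x)=x$ and $T=\Delta_q$. To merge $h_1$ and $h_2$, view $T$ as a linear map from its first two modes to the tensor product $H_3$ of the others, with $H_3=\reals$ if $j=2$. Apply \lemref{lem:merge} with fresh randomness, and replace $h_1,h_2$ by $B(h_1,h_2)$ and $T$ by $T'$. Any other pair is merged in the same way.

We merge along a binary tree of height $\lceil\log_2q\rceil$, one node at a time. Each level needs one hidden layer, and each of the $q-1$ merges needs at most $10D^2$ neurons. At the end there is a single feature $h$, and we output $\ip{T,h(x)}$. Summing over $q$, the size is at most $5p^2D^2$.

Fix $x$ in the unit ball. Let $Y_i$ and $\Psi_i$ be the values, after $i$ merges, of
\[
Y=\ip{T,h_1(x)\otimes\dots\otimes h_j(x)},\qquad \Psi=\|T\|^2\,\|h_1(x)\|^2\cdots\|h_j(x)\|^2 .
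\]
Then $Y_0=\ip{\Delta_q,x^{\otimes q}}$ and $\Psi_0\le\|\Delta_q\|^2$. Condition on the first $i$ merges, and let $z$ be the tensor product of the features not involved in the next one. By \lemref{lem:merge}, $Y_{i+1}$ has conditional mean $Y_i$ and conditional variance at most $39\Psi_i/D^3$, and $\Psi_{i+1}$ has conditional mean at most $e^{15/D}\Psi_i$. So $(Y_i)$ is a martingale, and since $D\ge15p$,
\[
\Var\,Y_{q-1}\le\frac{39}{D^3}\sum_{i=0}^{q-2}e^{15i/D}\|\Delta_q\|^2\le\frac{110\,p}{D^3}\|\Delta_q\|^2 .
\]

For the runtime, note that $T'=TJ$ in \lemref{lem:merge}, where $J(b,b')=\sum_lb_lW_l+(I-\Pi)G^\top b'$ and $\Pi$ projects onto the span of $W_1,\dots,W_w$. So a merge replaces a term $u_1\otimes u_2\otimes u_3\otimes\cdots$ by $J^\top(u_1\otimes u_2)\otimes u_3\otimes\cdots$, and $T$ remains a sum of at most $M$ rank-one terms. The $\sigma_l$ and $W_l$ are obtained from $T^\top T$. This matrix has dimension at most $\max\{d,2D^2\}^2$, and is computed from inner products of the factors. \qed

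\subsection{Proof of \thmref{thm:product}}

For the upper bound, let $r=D^{p-1}$. By Maurey's argument, $T^*=S+\Delta$, where $f_S$ has width $r$ and $\|\Delta\|^2\le k^2/r$. Fix $q$. Let $P_j$ act on mode $j$ as the projection onto the $D$ leading left singular vectors of the flattening of $\Delta_q$ along that mode. Then
\[
\Delta_q=P_1\cdots P_q\Delta_q+\sum_{j=1}^qA_j,\qquad A_j=P_1\cdots P_{j-1}(I-P_j)\Delta_q .
\]
The first term has rank at most $D^{q-1}\le r$, and we keep it. Identify $A_j$ with its flattening along mode $j$. Projections in other modes do not increase the operator norm, so $\|A_j\|_\op^2\le\|\Delta_q\|^2/D$. We estimate $f_{A_j}(x)=\ip{A_j^\top x,x^{\otimes(q-1)}}$ by $\ip{GA_j^\top x,Gx^{\otimes(q-1)}}$, using a fresh $(q-1)$-fold sketch with $r$ rows. This is a product network of width $r$. By \lemref{lem:sketch}, it is unbiased and has variance at most $3^{q-1}\|\Delta_q\|^2/(rD)$. Altogether the width is $O(p^2r)$ and the variance is at most $p3^{p-1}k^2/D^{2p-1}$. So \eqref{eq:goal} holds for some $D=O(N^{1/(2p-1)})$.

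For the lower bound, a product network $g$ of width $n$ has degree at most $p$, and $\nabla^pg$ has rank at most $\rho=p!\,n$. Let $D$ be the least integer with $\rho\le c_pD^{p-1}$, so that $D^{p-1}=O(n)$. If $k\ge D^{p-1}$, then \eqref{eq:lower} and \eqref{eq:alpha}, with $K=p$, give a mean squared error of $\Omega(k^2n^{-(2p-1)/(p-1)})$. With the loss $\frac\beta2(z-y)^2$, the excess loss is larger than $\epsilon$ when $n$ is a small multiple of $\min\{k,N^{(p-1)/(2p-1)}\}$. \qed

\subsection{Proof of \thmref{thm:poly}}

Let $T$ solve \eqref{eq:relax}, and fix $q$. For a non-root node $A$, let $P_A$ act on the modes in $A$ as the projection onto the $D$ leading left singular vectors of the flattening of $T_q$ along $A$. If the singular values of this flattening are $\sigma_1\ge\sigma_2\ge\cdots$, then
\[
\|(I-P_A)T_q\|^2=\sum_{i>D}\sigma_i^2\le\sigma_{D+1}\sum_i\sigma_i\le\|T_q\|_\sharp^2/D .
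\]
List the $2q-2$ non-root nodes as $A_1,A_2,\dots$, with children before parents, and put $S_q=P_{A_1}P_{A_2}\cdots P_{A_{2q-2}}T_q$. Projections are contractions, so telescoping gives
\[
\|T_q-S_q\|\le\sum_A\|(I-P_A)T_q\|\le2q\|T_q\|_\sharp/\sqrt D .
\]
Hence $\Delta=T-S$ satisfies $\|\Delta\|\le2pk/\sqrt D$.

Next we compute $\ip{S_q,x^{\otimes q}}=\ip{T_q,P_{A_{2q-2}}\cdots P_{A_1}x^{\otimes q}}$. Put $h_A=P_Ax$ at a leaf, and $h_A=P_A(h_{A'}\otimes h_{A''})$ at a non-root node with children $A',A''$. The required value is $\ip{T_q,h_{A'}\otimes h_{A''}}$, where $A',A''$ are the children of the root. Each $h_A$ lies in a fixed space of dimension at most $D$, so each internal node costs at most $D^2$ multiplications. Thus $f_S$ has depth $t_p$ and size at most $p^2D^2$.

Part 3 of \thmref{thm:compress} estimates $\Delta$ with variance $440p^3k^2/D^4$. Since $\bar R(T)\le\opt$, \eqref{eq:goal} holds for $D=\lceil\max\{15p,(880p^3N)^{1/4}\}\rceil$. The total size is at most $6p^2D^2$. \qed

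\paragraph{Sharpness.} For $p=3$, the polynomial $F$ in \eqref{eq:lower} is represented by a tensor of Frobenius norm $D^{3/2}$. Its flattenings have rank at most $D$, so its $\sharp$-norm is at most $D^2$. Recall that $D^2=\Theta(n)$. Taking $\alpha=k/D^2$ gives a feasible point of \eqref{eq:relax} that networks of fixed depth and size $n$ miss by a mean squared error of $\Omega(k^2/n^2)$. So the exponent $1/2$ is optimal for this relaxation. Taking $\alpha=D^{-3/2}$ shows in the same way that the power of $D$ in parts 2 and 3 of \thmref{thm:compress} is optimal for $p\ge3$.

\subsection{Proof of Thms.~\ref{thm:two}, \ref{thm:three} and \ref{thm:deep}}

In each theorem, $\lambda$ is chosen so that the variance $v$ given by the matching part of \thmref{thm:compress} satisfies $\beta v/2\le\lambda\|\Delta^r\|^2$. So \eqref{eq:goal} follows from $\Phi_r\le\opt+\epsilon/4$. Define
\[
e_j=\frac{\Phi_j-\opt}{\lambda k^2},\qquad \gamma_j=\max_{V\in\V}\ip{\Delta^j,V}.
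\]

\begin{lemma}\label{lem:greedy}
For $j<r$ we have $e_{j+1}\le e_j-\ip{\Delta^j,V^j}^2/k^2$. If $e_j>0$, then
\[
\gamma_j\ge ke_j/2\qquad\text{and}\qquad\|\Delta^j\|^2\le4\gamma_j^2/e_j .
\]
\end{lemma}
\begin{proof}
The point $S^j+\ip{\Delta^j,V^j}V^j$ lies in $L_{j+1}$, at squared distance $\|\Delta^j\|^2-\ip{\Delta^j,V^j}^2$ from $T^j$. This gives the first claim.

The gradient of the penalty at $T^j$ is $2\lambda\Delta^j$. Moving from the minimizer $T^j$ toward the feasible point $T^*$, and using the convexity of $\bar R$, we get
\[
0\le\opt-\bar R(T^j)+2\lambda\ip{\Delta^j,T^*-T^j}.
\]
Now $\ip{\Delta^j,T^j}=\|\Delta^j\|^2$ and $\ip{\Delta^j,T^*}\le k\gamma_j$. Therefore $k^2e_j\le2k\gamma_j-\|\Delta^j\|^2$. If $e_j>0$, this yields $\gamma_j\ge ke_j/2$, and then $\|\Delta^j\|^2\le2k\gamma_j\le4\gamma_j^2/e_j$.
\end{proof}

The sequence $e_j$ is nonincreasing. If $e_r\le0$ we are done, so assume that all $e_j$ are positive.

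\subsubsection{Depth 2}

Here $\ip{\Delta^j,V^j}=\gamma_j$, so $e_{j+1}\le e_j-e_j^2/4$. Then $1/e_{j+1}\ge1/e_j+1/4$, and $e_r\le4/r$. Hence $\Phi_r-\opt\le6\beta k^2/r^3\le\epsilon/4$. The output has $r$ selected products and $2r$ random ones, and so at most $6r$ neurons. \qed

\subsubsection{Depth 3}

Fix an iteration and drop its index. We claim that the selected $V$ satisfies
\begin{equation}\label{eq:oracle}
\ip{\Delta,V}^2\ge\frac{\gamma^2}{3J},\qquad\text{where } J=\Big\lceil\frac{2\|\Delta\|^2}{s\gamma^2}\Big\rceil\le1+\frac8{se}.
\end{equation}
(Here $e=e_j$.) The bound on $J$ comes from \lemref{lem:greedy}. If $\gamma$ is attained in degree $2$, the selection is exact. Otherwise $\gamma=\Delta_3(u^*,v^*,w^*)$ for unit vectors $u^*,v^*,w^*$, and $z=\Delta_3(\cdot,v^*,w^*)$ has norm $\gamma$.

The singular values outside the first $J$ blocks have squares at most $\|\Delta\|^2/(Js)\le\gamma^2/2$. Since $z$ is the image of a unit vector under the flattening, its component outside these blocks has squared norm at most $\gamma^2/2$. So its component $z'$ in one of these blocks has $\|z'\|^2\ge\gamma^2/(2J)$. The net of that block contains a unit vector $u$ within $1/2$ of $z'/\|z'\|$, and for this $u$,
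\[
\|\Delta_3(u,\cdot,\cdot)\|_\op\ge\ip{u,z}=\ip{u,z'}\ge\tfrac78\|z'\| .
\]
As $(7/8)^2/2\ge1/3$, this proves \eqref{eq:oracle}.

Let $\psi(e)=12/e+48/(se^2)$, which is convex and decreasing for $e>0$. By \lemref{lem:greedy} and \eqref{eq:oracle},
\[
e_j-e_{j+1}\ge\frac{e_j^2}{12\,(1+8/(se_j))}=\frac1{|\psi'(e_j)|}.
\]
Convexity gives $\psi(e_{j+1})\ge\psi(e_j)+1$, so $\psi(e_r)\ge r$. One of the two terms of $\psi(e_r)$ is then at least $r/2$, and so $e_r\le\max\{24/r,\,10/\sqrt{sr}\}$. Consequently,
\[
\Phi_r-\opt\le\beta k^2\max\Big\{\frac{480}{r^{5/2}},\ \frac{200}{r^2\sqrt s}\Big\}.
\]
This is at most $\epsilon/4$ for a perfect square $r=D^2=O(N^{2/5}+N^{1/2}s^{-1/4})$, and the second term dominates when $s\le N^{2/5}$. The output has width $r+7r$. Each selection examines at most $d\,2^{O(s)}$ candidates. \qed

\subsubsection{Arbitrary degree}

We show that $e_r\le64/r$. We may assume that $e_r\ge1/r$. Then, in every iteration, \lemref{lem:greedy} gives $\|\Delta\|\le2\sqrt r\,\gamma$. Let $\gamma$ be attained in degree $q$, by $u_1\otimes\dots\otimes u_q$. In each mode of $\Delta_q$, the singular values beyond the first $16p^2r$ are at most $\|\Delta\|/(4p\sqrt r)\le\gamma/(2p)$. Replacing the $u_i$, one at a time, by their projections onto the chosen spans therefore loses at most $\gamma/2$ in total.

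So the maximum $\gamma'$ of $\Delta_q$ over unit vectors in these spans is at least $\gamma/2$. Replacing the factors of a maximizer, one at a time, by net points within distance $1/(2p)$ loses at most $q\gamma'/(2p)\le\gamma'/2$. Hence $\ip{\Delta,V}\ge\gamma/4$. By \lemref{lem:greedy}, $e_{j+1}\le e_j-e_j^2/64$, which gives $e_r\le64/r$.

It follows that $\Phi_r-\opt\le3520\,p\beta k^2/D^5$. This is at most $\epsilon/4$ for $D=\lceil\max\{15p,(14080\,pN)^{1/5}\}\rceil$. The size is at most $2pD^2+5p^2D^2$. Each selection examines at most $p\cdot O(p)^{16p^3r}=\exp(p^{O(1)}N^{2/5})$ candidates. The singular vectors and the value of each candidate are computed in polynomial time from the rank-one terms of $\Delta$. \qed

\end{document}
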